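# Dyadic Transfer $Q$-Learning: Minimax Regret for Composite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer reinforcement learning between two composite MDPs whose transition cores differ in $e$ entries. Chai, Chen and Yang (2025) gave a regret bound of $\tilde{\mathcal O}(\sqrt{eH^5N})$ for $N$ target episodes of length $H$ when source data are abundant. We introduce Dyadic Transfer $Q$-Learning (D-TQL), which solves only least-squares and Lasso problems. With $N_0$ source episodes and well-conditioned features in $\mathbb R^p$, we obtain regret
$$\tilde{\mathcal O}\Big(\sqrt{eH^3N}+N\sqrt{pH^3/(N_0+N)}\Big)$$
after a burn-in that depends on $p$ only logarithmically. This saves a factor $H$ in the target term and at least $\sqrt{rpq}$ in the source term, where $r$ is the shared rank and $q$ is the next-state feature dimension. The guarantee allows row-sparse differences and needs neither incoherence nor knowledge of the next-state features. A matching lower bound shows that both terms are minimax optimal up to logarithms, already at rank one.

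## 1 Introduction

Transfer reinforcement learning (RL) uses experience from one environment to lower the cost of learning in another. A theory of transfer should say how much regret remains when the source is known perfectly, and how much source data is needed to get near that level.

As an example, consider a warehouse robot that moves to a new building. Its dynamics may involve thousands of features, of which only a few, such as those describing floor friction, behave differently at the new site. The cost of adapting should depend on those few features. The logs from the old site should account for the rest.

Chai, Chen and Yang (2025), cited below as CCY, formalized this situation through composite MDPs. The transition core is low-rank plus sparse, and the two tasks differ in $e$ entries. Their main result (Theorem 2 of the arXiv version) bounds the regret of their algorithm UCB-TQL, up to logarithms, by
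$$(C_\phi+C'_\phi\sqrt e)\,C_\psi\sqrt{\big(rC_\phi^2C_\psi'^2+s_0C_{\phi\psi}^2\big)H^5}\;\frac{N}{\sqrt{N_0}}\;+\;C'_\phi C_\psi C_{\phi\psi}\sqrt{eH^5N}.\tag{1}$$
Here $s_0$ bounds the sparsity of each task, and the $C$'s are feature norms recalled in Appendix B.3. The proof uses eigenvalue bounds on the design matrices and treats them as constants. The algorithm solves programs with rank and cardinality constraints.

We improve both terms of (1) to their optimal order. Our method never estimates the transition core. It regresses increments of the value function over dyadic intervals of the horizon, fitting each increment on the source and correcting the fit on the target. Short intervals have small increments and therefore need few target episodes.

The paper makes three contributions.

- **A sharper transfer bound.** Theorem 2 replaces $\sqrt{eH^5N}$ by $\sqrt{eH^3N}$ and the source term by $N\sqrt{pH^3/N_0}$, with explicit dependence on the condition numbers.
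- **Less structure and convex computation.** The source core may be arbitrary, and the difference need only have $e$ nonzero *rows*, an extension that CCY left open. The algorithm does not know $e$.
- **Matching lower bounds.** Theorem 3 and Corollary 1 determine the joint dependence on $H,e,p,N,N_0$ and the condition number. They also show that dimension-free regret requires a design condition.

In particular, about $pN/e$ source episodes are necessary and sufficient to compete with a learner who knows the source exactly.

### 1.1 Related Work

**Transfer RL.** CCY is the closest work, and we know of no later improvement of (1). Chen, Chai, Liu and Yan (2026) study transfer for denoising low-rank plus sparse matrices. Zhang and Sinclair (2026) give upper and lower regret bounds for linear mixture MDPs when the shift has a known small Euclidean norm. Wu et al. (2026) treat tabular MDPs with shifted dynamics. Our shift is sparse and may be large. Fitting the source and then correcting by a Lasso is the two-step method of Bastani (2021); see also Li, Cai and Li (2022).

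**Single-task RL under sparse MDPs.** Hao et al. (2021) show that sparsity alone cannot remove the dimension from the regret. Given an exploratory policy, they obtain $N^{2/3}$ regret by Lasso fitted $Q$-iteration on $H$ equal folds. Kim, Iyengar and Zeevi (2023) give $\sqrt N$ regret, linear in the sparsity, under an eigenvalue condition. Both papers take the whole kernel to be sparse, so there is no dense component to learn from a source.

**Variance-reduced value iteration.** Estimating differences of value functions goes back to Sidford et al. (2018), and Jin et al. (2024) truncate those differences. A dyadic decomposition of the iterates, with a sample budget for each scale, appears for tabular MDPs in arXiv:2612.20059. Zhang et al. (2024) use the slow variation of optimal values in linear MDPs. Our planner builds on these ideas. We add an error bound in an occupancy-weighted norm, and a clipping rule under which each regression target has only $\mathcal O(p\log H)$ parameters.

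## 2 Problem Formulation

**Episodic MDPs.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$, a known reward $R:\mathcal S\times\mathcal A\to[0,1]$, an initial distribution $\mu$, a horizon $H$, and one kernel $P$ used at every stage. An episode reveals $H$ transitions. Policies may be randomized and history dependent, and $J(\pi)$ is the expected total reward.

We index values by the number of steps remaining:
$$V_0^*=0,\qquad Q_t^*=R+PV_{t-1}^*,\qquad V_t^*=\max_aQ_t^*(\cdot,a).$$
The Bellman operator is monotone and commutes with adding constants. Since $V_1^*\le1$, induction gives
$$V_t^*\le V_{t-1}^*+1.\tag{2}$$
With $J^*=\mathbb E_\mu V_H^*$, define $\mathrm{Regret}(N)=\mathbb E\sum_{n\le N}(J^*-J(\pi_n))$.

**Composite MDPs.** Let $\phi(s,a)\in\mathbb R^p$ be known features with $\|\phi(s,a)\|_\infty\le B$, and let $\psi(s')\in\mathbb R^q$.

**Definition 1 (CCY).** An MDP is composite if $P(s'\mid s,a)=\phi(s,a)^\top M\psi(s')$ with $M=L+S$, where $S$ is sparse and $L$ is incoherent of rank at most $r$. Incoherence means that the left and right singular vector matrices have row norms at most $\sqrt{\mu_0r/p}$ and $\sqrt{\mu_0r/q}$.

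For $U:\mathcal S\to\mathbb R$, put $\theta(U)=M\sum_{s'}\psi(s')U(s')$, so that $PU=\phi^\top\theta(U)$. Our upper bounds use the model only through this identity, and hold for arbitrary $M$.

**Design conditions.** Let $\Sigma_h^\pi=\mathbb E^\pi\sum_{j\le h}\phi(s_j,a_j)\phi(s_j,a_j)^\top$.

**Assumption 1.** There are $h_0\in[H]$ and $c_1>0$ such that $\Sigma_{h_0}^\pi\succeq c_1I$ for every policy $\pi$.

Choose $\omega\le\kappa$ such that $\Sigma_{h_0}^\pi\preceq\omega c_1I$ and $\Sigma_H^\pi\preceq\kappa c_1I$ for all $\pi$. Such numbers always exist. The learner knows $h_0,c_1,\omega,B$ and $N$. Set
$$\rho=h_0B^2/c_1\ge1,\qquad \iota=\log(8pHN\rho),\qquad \delta=1/(NH).$$
We measure errors in the norm $\|v\|_\Pi=\sup_\pi(v^\top\Sigma_H^\pi v)^{1/2}$, which satisfies
$$\sqrt{c_1}\|v\|_2\le\|v\|_\Pi\le\min\big\{\sqrt{\kappa c_1}\|v\|_2,\ B\sqrt H\|v\|_1\big\}.\tag{3}$$

**Remark 1.** The proof of (1) assumes lower and upper eigenvalue bounds for the per-episode Gram matrix of the trajectories that UCB-TQL generates. Our conditions with $h_0=H$ are the algorithm-independent counterpart. They concern all policies, but only in expectation. They therefore permit $p\gg NH$, where the empirical target Gram matrix is singular.

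CCY's sufficient condition for their lower eigenvalue bound is that $\|\phi(s,a)-\bar\phi(s)\|_2\le\eta$, $\mathbb E_\mu\bar\phi\bar\phi^\top\succeq c_{\min}I$ and $\eta(2C_\phi+\eta)\le c_{\min}/4$. It implies Assumption 1 with $h_0=1$ and $c_1=3c_{\min}/4$. Since $\phi^\top\theta(1)\equiv1$, one always has $\kappa\ge H/h_0$. Thus $\kappa\asymp1$ and $\kappa\asymp H$ are both natural regimes, and our bounds are sharp in both.

## 3 Single-Task Dyadic $Q$-Learning under Composite MDPs

### 3.1 Dyadic $Q$-Learning

For $t\ge1$, let $b_t$ be the largest power of two dividing $t$, and let $t^-=t-b_t$. Let $\mathcal C(t)$ be the set of positive terms of $t,t^-,(t^-)^-,\dots$, with $\mathcal C(0)=\emptyset$. Put $L_H=1+\lfloor\log_2H\rfloor$.

For $t\le H$ we have $|\mathcal C(t)|\le L_H$, and $j\in\mathcal C(t)$ exactly when $j\le t<j+b_j$. At most $H/2^l$ indices in $[H]$ have $b_t=2^l$, so
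$$\sum_{t\le H}b_t\le HL_H,\qquad\sum_{t\le H}b_t^{3/2}\le4H^{3/2}.\tag{4}$$

> **Algorithm 1: Dyadic planning.** Set $\hat V_0=0$, $w_0=0$ and $W=\sqrt{H/c_1}$. For $t=1,\dots,H$:
>
> 1. Set $\hat Q_t=R+\phi^\top w_{t-1}$ and $G_t=\max_a\hat Q_t(\cdot,a)$.
> 2. Let $\hat V_t$ be $G_t$ clipped pointwise to $[\hat V_{t^-},\hat V_{t^-}+b_t]$. Set $U_t=(\hat V_t-\hat V_{t^-})/b_t$.
> 3. Compute an estimate $\bar\theta_t$ of $\theta(U_t)$. Let $\hat\theta_t$ be its projection on the Euclidean ball of radius $W$.
> 4. Set $w_t=w_{t^-}+b_t\hat\theta_t$.
>
> **Output policy $\hat\pi$.** Start each episode with a clock $t=H$. At state $s$, replace $t$ by $t^-$ as long as $t>0$ and $\hat V_t(s)>G_t(s)$. If then $t>0$, play a maximizer of $\hat Q_t(s,\cdot)$ and decrease $t$ by one. If $t=0$, play a fixed action.

Online learning proceeds in epochs of lengths $1,2,4,\dots$ and stops after $N$ episodes. The first epoch uses any policy. Each later epoch uses one policy, returned by Algorithm 1.

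For transitions $(s_i,a_i,s_i')$ with features $\phi_i$, write
$$\Lambda=\sum_i\phi_i\phi_i^\top,\qquad\theta^{\rm LS}(U)=\Lambda^\dagger\sum_i\phi_iU(s_i').$$
Single-task Dyadic $Q$-Learning takes $\bar\theta_t=\theta^{\rm LS}(U_t)$, computed from the whole preceding epoch.

### 3.2 Regret Analysis for Dyadic $Q$-Learning

**Lemma 1 (Error Propagation).** Under Assumption 1, for any estimates $\bar\theta_t$,
$$J^*-J(\hat\pi)\le4\sum_{t\le H}b_t^{3/2}\,\|\bar\theta_t-\theta(U_t)\|_\Pi.$$

The function $U_t$ is determined by $(w_{j-1})_{j\in\mathcal C(t)}$, and these vectors have norm at most $HW$. Let $\mathcal U$ be the class obtained by letting $t$ range over $[H]$ and the vectors range freely over that ball. It is a deterministic class of $[0,1]$-valued functions.

**Lemma 2 (Uniform Estimation Error).** Let $n$ episodes be collected by any adaptive rule in any MDP of the form $P=\phi^\top M\psi$, and fix $c>0$. With probability at least $1-\delta$, if $\Lambda\succeq cnI$ then
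$$\sup_{U\in\mathcal U}\|\theta^{\rm LS}(U)-\theta(U)\|_2\le\beta(n,c):=C_\beta\big(\iota+\log(n+nB^2/c)\big)\sqrt{\frac p{cn}},$$
where $C_\beta$ is a universal constant.

**Theorem 1 (Single-Task Regret).** Under Assumption 1, Dyadic $Q$-Learning satisfies
$$\mathrm{Regret}(N)\lesssim\iota\sqrt{\kappa pH^3N}+\iota^3\rho\,pH.$$

### 3.3 Challenge and Proof Sketch

Ordinary fitted value iteration makes $H$ regression errors, each on a target of range $H$. Bounding them separately gives a total weight of $H^2$. In Algorithm 1, the error on an interval of length $b$ is scaled by $b$ and affects at most $b$ stages. Cauchy–Schwarz gives it weight $b^{3/2}$, and these weights sum to $\mathcal O(H^{3/2})$.

Clipping keeps the increments small but breaks the Bellman recursion. The clock handles this. Wherever the lower clip is active, a shorter plan has the same estimated value, and the policy switches to that plan. A comparison policy treats the upper clip in the same way, using (2).

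## 4 Transition Transfer under Composite MDPs

The source and target share $\phi$ and $\psi$ and have cores $M^{(0)}$ and $M^{(1)}$. We write $\theta^{(0)}$ and $\theta^{(1)}$ for the corresponding maps. Regret, Assumption 1 and $\|\cdot\|_\Pi$ refer to the target.

**Assumption 2 (Transition Similarity).** The matrix $D=M^{(1)}-M^{(0)}$ has at most $e$ nonzero rows, where $e\ge1$.

**Assumption 3 (Source Coverage).** The $N_0$ source episodes, which may be collected adaptively, have Gram matrix $\Lambda^{(0)}\succeq c_0N_0I$ with probability at least $1-1/N$, for a known $c_0>0$.

Assumption 2 follows from CCY's condition that $D$ has $e$ nonzero entries. It makes $\theta^{(1)}(U)-\theta^{(0)}(U)$ an $e$-sparse vector for every $U$. Assumption 3 is the eigenvalue condition behind their source estimate.

### 4.1 Dyadic Transfer $Q$-Learning

Let $\beta=\beta(N_0,c_0)$ and $\omega_1=\min\{\omega,\rho\}$. Let $\tau(n)=C_0h_0B^2\iota\log^2(3n)$, where $C_0\ge1$ is the universal constant of Lemma 4 in Appendix A.3, and put $\tau=\tau(N)$.

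D-TQL uses the epochs of Section 3.1. It divides the $m$ episodes of the preceding epoch into disjoint batches of sizes
$$n_t=\lfloor mb_t/(HL_H)\rfloor,\qquad t\in[H],$$
which is possible by (4). It then runs Algorithm 1 with the following estimator.

**Step I.** Compute $\tilde\theta_t=\theta^{\rm LS}(U_t)$ from all the source data.

**Step II.** Keep the first $h_0$ transitions of each episode in batch $t$. Let $X$ have rows $\phi_i^\top$, and let $y_i=U_t(s_i')-\phi_i^\top\tilde\theta_t$. Set $\bar\theta_t=\tilde\theta_t+\hat d$, where
$$\hat d\in\arg\min_d\tfrac12\|y-Xd\|_2^2+\lambda\|d\|_1,\qquad\lambda=\sqrt{c_1n_t}\,\big(5\sqrt{\omega_1\iota}+\beta\sqrt{\omega\tau}\big).\tag{5}$$
If the batch is empty, take $\hat d=0$.

**Remark 2.** Each epoch solves $H$ least-squares problems and $H$ Lasso problems. Evaluating $U_t$ at a state takes $\mathcal O(p|\mathcal A|L_H)$ operations. The algorithm does not use $\psi$, $q$, $r$ or $e$, and it never enumerates the states.

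### 4.2 Regret Analysis of D-TQL

Put $\kappa_1=\min\{\kappa,eHB^2/c_1\}$ and $\iota_0=\iota+\log(N_0+N_0B^2/c_0)$.

**Lemma 3 (Estimation Error).** Let Assumptions 1 and 2 hold. Fix $U:\mathcal S\to[0,1]$ and $\tilde\theta$ with $\|\tilde\theta-\theta^{(0)}(U)\|_2\le\beta$. Apply Step II to $n$ independent target episodes of one policy, where $3200e\tau/c_1\le n\le N$. There is an event $\mathcal G$ of probability at least $1-3\delta$ such that
$$\mathbb E\big[\|\bar\theta-\theta^{(1)}(U)\|_\Pi\mathbf 1_{\mathcal G}\big]\lesssim\sqrt{\omega_1\kappa_1e\iota/n}+\beta\sqrt{\omega\kappa c_1}.$$

**Theorem 2 (Regret Upper Bound for D-TQL).** Under Assumptions 1–3,
$$\mathrm{Regret}(N)\lesssim\iota^2\sqrt{\omega_1\kappa_1\,eH^3N}\;+\;\iota_0\sqrt{\frac{\omega\kappa c_1}{c_0}}\;N\sqrt{\frac{pH^3}{N_0}}\;+\;\iota^4\rho\,eH^2.$$

**Remark 3 (Comparison with (1)).** Treat $B,c_0,c_1,\kappa$ as constants, as in (1). Theorem 2 becomes
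$$\tilde{\mathcal O}\big(\sqrt{eH^3N}+N\sqrt{pH^3/N_0}+eH^3\big).$$
The target part improves on (1) by a factor $H$ once $N\ge eH^3$. For smaller $N$ it still improves by $\sqrt H$, because $\min\{NH,eH^3\}\le\sqrt{eH^4N}$.

The constants in the source term of (1) necessarily grow with the dimensions. Appendix B.3 shows that this term is at least of order $p\sqrt{rqH^3}\,N/\sqrt{N_0}$. Ours is smaller by a factor $\sqrt{rpq}$.

We now turn to optimality. Fix $H\ge4$, $p\ge8$, $1\le e\le p/4$ and $k\in[1,eH]$. Let $\mathfrak C(k)$ be the class of task pairs that satisfy Assumption 2 and in which both tasks satisfy the design conditions with
$$B=1,\qquad h_0=\lceil H/k\rceil,\qquad c_1=1/200,\qquad\omega=800,\qquad\kappa=800k.$$
Define
$$\mathcal R_k=\sqrt{kH^3}\,\Big(\sqrt{eN}+N\sqrt{\frac p{N_0+N}}\Big).$$

**Theorem 3 (Regret Lower Bound).** Consider any learner, even one that collects the source episodes itself.

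(a) If $p\ge kH$, some pair in $\mathfrak C(k)$ has $\mathrm{Regret}(N)\gtrsim\min\{NH/\sqrt{\log p},\ \mathcal R_k\}$.

(b) If the design conditions are dropped, some pair with $B=1$ has $\mathrm{Regret}(N)\gtrsim\min\{NH/\sqrt{\log p},\ H\sqrt{epN}\}$, even when the source kernel is revealed.

In both parts the tasks are composite with a common $L$, and with $r=1$, $q=2$ and $\mu_0=4$. The source sparse component has two nonzero entries, $D$ has at most $e$ nonzero entries, and $C'_\phi,C_\psi,C'_\psi,C_{\phi\psi}\le3$.

**Corollary 1 (Minimax Regret).** If $p\ge kH$ and $N\ge e\lceil H/k\rceil^3$, the minimax regret over $\mathfrak C(k)$ is $\tilde\Theta(\min\{NH,\mathcal R_k\})$. For any source collection rule, this rate is attained by D-TQL when $N_0>N$ and by single-task Dyadic $Q$-Learning otherwise.

**Remark 4.** With abundant source data, the optimal rate is $\sqrt{eH^3N}$ for $\kappa\asymp1$, $\sqrt{eH^4N}$ for $\kappa\asymp H$, and $eH^2\sqrt N$ for $\kappa\asymp eH$. Square-root dependence on $e$ therefore requires control of the largest eigenvalue. In each case, the source term of $\mathcal R_k$ is dominated exactly when $N_0+N\gtrsim pN/e$.

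Part (b), with $N=p\to\infty$ and $e,H$ fixed, shows that (1) cannot hold without the eigenvalue conditions used in its proof. This agrees with the single-task obstruction of Hao et al. (2021).

### 4.3 Challenges and Proof Sketch of D-TQL

The first difficulty is that $U_t$ depends on both samples, and the target policy depends on the source sample. Lemma 2 handles the source uniformly, since a covering cost of $\tilde{\mathcal O}(p)$ is no larger than the variance of least squares. The target cannot afford that cost, so it uses fresh batches. Taking $n_t$ proportional to $b_t$ makes every scale contribute equally in Lemma 1, and the splitting loses only logarithms.

The second difficulty is that the source error is dense and may align with a large eigenvalue of a small target batch. Lemma 3 uses only the expected size of this error on the batch. The second term of $\lambda$ absorbs its effect.

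For the lower bound, decisions are made in a rewarding state that is left with probability about $1/H$. Changing that probability by $\Delta$ changes the value by about $H^2\Delta$. Each action there reveals little about the other actions, so most information comes from one noisy transition at the start of each episode.

## 5 Discussion

Under the design conditions studied here, the cost of transfer is governed by the number of changed rows and by the dimension $p$. A shared low-rank component does not lower the worst-case regret, because a rank-one core already contains $p$ unknown parameters.

Several questions remain. Our bounds match when $\omega$ is bounded, and we do not know whether the dependence on $\omega$ or the burn-in term is necessary. The lower bound uses $p\ge kH$ and a large action set, so better rates may be possible with few actions. It would also be useful to find the optimal transfer rate when only some policies are exploratory.

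## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science*.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*.
- Chai, J., Chen, E. and Yang, L. (2025). Transition transfer $Q$-learning for composite Markov decision processes. arXiv:2502.00534. Conference version: Transfer Q-learning with composite MDP structures, *ICML*.
- Chen, E., Chai, J., Liu, X. and Yan, Y. (2026). Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873.
- Hao, B., Lattimore, T., Szepesvári, C. and Wang, M. (2021). Online sparse reinforcement learning. *AISTATS*.
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
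- Jin, C., Yang, Z., Wang, Z. and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Kim, W., Iyengar, G. and Zeevi, A. (2023). A doubly robust approach to sparse reinforcement learning. arXiv:2310.15286.
- Li, S., Cai, T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS-B*.
- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.
- Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*.
- Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin. *Annals of Statistics*.
- Sidford, A., Wang, M., Wu, X. and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
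- Wu, Z., Zheng, R., Zuo, J., Xu, Z. and Kong, F. (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- Zhang, Z., Lee, J., Chen, Y. and Du, S. (2024). Horizon-free regret for linear Markov decision processes. *ICLR*.
- Zhang, Z. and Sinclair, S. (2026). Offline–online reinforcement learning for linear mixture MDPs. arXiv:2604.11994.

---

# Supplementary Material

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde also hides logarithms. The letter $e$ always denotes sparsity.

We use two standard facts.

**(F1)** Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\bar Z_i$. Each of the inequalities
$$\sum\bar Z_i\le2\sum Z_i+2x,\qquad\sum Z_i\le2\sum\bar Z_i+x$$
fails with probability at most $\exp(-x)$. This follows from Markov's inequality and the conditional bounds $\mathbb E\exp(-Z_i)\le\exp(-\bar Z_i/2)$ and $\mathbb E\exp(Z_i)\le\exp(2\bar Z_i)$.

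**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_i\in\mathbb R^p$ be predictable, let $\xi_i\in[-1,1]$ be martingale differences, and put $\Lambda=\sum x_ix_i^\top$. For fixed $a>0$, with probability at least $1-\delta'$,
$$\Big\|\sum x_i\xi_i\Big\|_{(\Lambda+aI)^{-1}}^2\le\log\det(I+\Lambda/a)+2\log(1/\delta').$$

## A Regret Analysis of Single-Task Dyadic $Q$-Learning

### A.1 Error propagation: proof of Lemma 1

*Projection.* Write $\theta_t=\theta(U_t)$ and $\Delta_t=\hat\theta_t-\theta_t$. Since $0\le PU_t\le1$, we have $\|\theta_t\|_\Pi\le\sqrt H$. By (3), $\|\theta_t\|_2\le W$.

The projection is $\hat\theta_t=\sigma\bar\theta_t$ for some $\sigma\in(0,1]$ with $1-\sigma\le\|\bar\theta_t-\theta_t\|_2/W$. Using (3) again,
$$\|\Delta_t\|_\Pi\le\sigma\|\bar\theta_t-\theta_t\|_\Pi+(1-\sigma)\sqrt H\le2\|\bar\theta_t-\theta_t\|_\Pi.\tag{6}$$

*Residuals.* By construction, $\hat V_t=\sum_{j\in\mathcal C(t)}b_jU_j$ and $w_t=\sum_{j\in\mathcal C(t)}b_j\hat\theta_j$. Hence
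$$\epsilon_t:=\hat Q_t-R-P\hat V_{t-1}=\sum_{j\in\mathcal C(t-1)}b_j\phi^\top\Delta_j.$$
Set $\epsilon_0=0$.

Consider any policy with a clock of the following kind. It arrives at stage $h$ with clock $t_h'$, acts with clock $t_h\le t_h'$, and has $t_1'=H$ and $t_{h+1}'=\max\{t_h-1,0\}$. Then $t'_{H+1}=0$, and the positive values of $t_h$ are distinct. A given $j$ therefore belongs to $\mathcal C(t_h-1)$ for at most $b_j$ stages. Cauchy–Schwarz over those stages, followed by Jensen's inequality, gives
$$\mathbb E\sum_h|\epsilon_{t_h}(s_h,a_h)|\le\sum_jb_j^{3/2}\|\Delta_j\|_\Pi=:\mathcal E.\tag{7}$$

*The output policy.* If $\hat V_t(s)>G_t(s)$, the lower clip is active, so $\hat V_t(s)=\hat V_{t^-}(s)$. The jumps of the clock of $\hat\pi$ thus preserve the estimated value. When the jumps stop at $t_h>0$, we have $\hat V_{t_h}(s_h)\le\hat Q_{t_h}(s_h,a_h)$. Therefore
$$\hat V_{t_h'}(s_h)\le\big(R+P\hat V_{t_{h+1}'}+\epsilon_{t_h}\big)(s_h,a_h).$$
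This also holds for $t_h=0$, because $R\ge0$. Taking expectations and summing over $h$ gives $\mathbb E_\mu\hat V_H\le J(\hat\pi)+\mathcal E$.

*A comparison policy.* Let $F_t=V_t^*-\hat V_t$. Consider the policy that replaces $t$ by $t^-$ as long as $t>0$ and $\hat V_t(s)<G_t(s)$. It then plays a maximizer of $Q_t^*(s,\cdot)$, or a fixed action if $t=0$.

At a jump, $\hat V_t(s)=\hat V_{t^-}(s)+b_t$, so (2) gives $F_t(s)\le F_{t^-}(s)$. When the jumps stop at $t_h>0$, we have $\hat V_{t_h}(s_h)\ge\hat Q_{t_h}(s_h,a_h)$. Therefore
$$F_{t_h'}(s_h)\le\big(PF_{t_{h+1}'}-\epsilon_{t_h}\big)(s_h,a_h).$$
This also holds for $t_h=0$, because $F_0=0$. Summing gives $J^*-\mathbb E_\mu\hat V_H\le\mathcal E$.

Thus $J^*-J(\hat\pi)\le2\mathcal E$, and (6) completes the proof. ∎

### A.2 Uniform least squares: proof of Lemma 2

We use a covering argument of the kind in Jin et al. (2020). Clipping is 1-Lipschitz, in the maximum norm, jointly in its argument and its two endpoints. Suppose each vector defining $U_t$ moves by at most $\eta$ in Euclidean norm. By induction along $\mathcal C(t)$, both $\hat V_t$ and $\hat V_{t^-}$ move by at most $B\sqrt p\,\eta$. So $U_t$ moves by at most $2B\sqrt p\,\eta$.

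Consequently $\mathcal U$ has a sup-norm net $\mathcal N\subset\mathcal U$ of radius $(nH)^{-1/2}$ with
$$\log|\mathcal N|\le\log H+pL_H\log\big(1+4HWB\sqrt{pnH}\big)\lesssim p\iota_*^2.$$
Here $\iota_*=\iota+\log(n+nB^2/c)$, and we used $WB\le\sqrt{H\rho}$.

Let $\xi_i(U)=U(s_i')-PU(s_i,a_i)$. Apply (F2) to each member of $\mathcal N$ with $a=cn$ and $\delta'=\delta/|\mathcal N|$. The log-determinant is at most $p\log(1+HB^2/c)$. If $\Lambda\succeq cnI$, then $\Lambda^{-1}\preceq2(\Lambda+cnI)^{-1}$, so
$$\Big\|\sum\phi_i\xi_i(U)\Big\|_{\Lambda^{-1}}\lesssim\iota_*\sqrt p\qquad\text{for all }U\in\mathcal N.$$

For any scalars $g_i$, we have $\|\sum\phi_ig_i\|_{\Lambda^{-1}}\le\|g\|_2$. Passing from $\mathcal N$ to $\mathcal U$ therefore adds at most $2$. Finally, $\theta^{\rm LS}(U)-\theta(U)=\Lambda^{-1}\sum\phi_i\xi_i(U)$, and its Euclidean norm is at most $(cn)^{-1/2}\|\sum\phi_i\xi_i(U)\|_{\Lambda^{-1}}$. ∎

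### A.3 Empirical design

The next lemma is a restricted eigenvalue bound in the spirit of Rudelson and Zhou (2013). We prove it for dependent rows by the sampling argument of Schapire et al. (1998).

**Lemma 4.** Under Assumption 1, let $X$ contain the features of the first $h_0$ stages of $n$ adaptively collected episodes. For a large enough universal $C_0$, with probability at least $1-\delta$,
$$\|Xv\|_2^2\ge\frac{c_1n}{64}\|v\|_2^2-\tau(n)\|v\|_1^2\qquad\text{for all }v.$$
On this event, $X^\top X\succeq(c_1n/128)I$ whenever $n\ge128p\tau(n)/c_1$.

*Proof.* By scaling, take $B=1$ and $\|v\|_1=1$. For a set $A$ of state–action pairs, let $\hat\nu(A)$ count the rows of $X$ that come from $A$. Let $\nu(A)$ be the sum over episodes of the expected count given earlier episodes. Both measures have mass $nh_0$.

For $1\le j\le j_*=\lceil\log_2(2n)\rceil$, put $\gamma_j=2^{-j}$ and $k_j=\lceil32\gamma_j^{-2}\log(2n)\rceil$. For an average $g$ of $k_j$ signed basis vectors, let $A_g=\{|\phi^\top g|>3\gamma_j/4\}$. There are at most $(2p)^{k_j}$ such averages. By (F1), with probability at least $1-\delta$, for all $j$ and $g$,
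$$\nu(A_g)\le2\hat\nu(A_g)+2h_0x_j,\qquad x_j=k_j\log(2p)+\log(j_*/\delta).\tag{8}$$

Given $v$, draw the $k_j$ vectors independently, choosing coordinate $i$ with probability $|v_i|$ and giving it the sign of $v_i$. At each state–action pair, Hoeffding's inequality gives $\mathbb P_g(|\phi^\top(g-v)|\ge\gamma_j/4)\le1/n$. With $f=|\phi^\top v|\le1$, it follows that
$$\mathbf 1\{f>\gamma_j\}-1/n\le\mathbb E_g\mathbf 1_{A_g}\le\mathbf 1\{f>\gamma_j/2\}+1/n.$$
Averaging (8) over $g$ yields
$$\nu(f>\gamma_j)\le2\hat\nu(f>\gamma_j/2)+h_0(3+2x_j).$$

We also have the pointwise bounds
$$f^2\le\gamma_{j_*}^2+4\sum_j\gamma_j^2\mathbf 1\{f>\gamma_j\},\qquad\sum_j\gamma_j^2\mathbf 1\{f>\gamma_j/2\}\le\tfrac{16}3f^2.$$
Combining them with Assumption 1,
$$c_1n\|v\|_2^2\le\int f^2d\nu\le\tfrac{128}3\|Xv\|_2^2+h_0+4h_0\sum_j\gamma_j^2(3+2x_j).$$
The last two terms are $\mathcal O(h_0\iota\log^2(3n))$, which proves the first claim. The second follows from $\|v\|_1^2\le p\|v\|_2^2$. ∎

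### A.4 Proof of Theorem 1

Consider an epoch whose predecessor has $m\ge128p\tau/c_1$ episodes. By Lemmas 2 and 4, with probability at least $1-2\delta$, all $H$ least-squares errors have Euclidean norm $\lesssim\iota\sqrt{p/(c_1m)}$. Lemma 1, (3) and (4) then bound the expected regret per episode by
$$\mathcal O\big(\iota\sqrt{\kappa pH^3/m}\big)+2H\delta.$$
The epoch has at most $2m$ episodes. Summing over powers of two $m\le N$ gives $\mathcal O(\iota\sqrt{\kappa pH^3N})$. The remaining epochs contain $\mathcal O(p\tau/c_1)=\mathcal O(\iota^3\rho p)$ episodes, each costing at most $H$. ∎

## B Regret Analysis of D-TQL

### B.1 Sparse correction: proof of Lemma 3

Let $d=\theta^{(1)}(U)-\theta^{(0)}(U)$, and let $\mathcal J$ be its support, so that $|\mathcal J|\le e$. Put $u=\theta^{(0)}(U)-\tilde\theta$ and $v=\hat d-d$. Then
$$y=X(d+u)+\xi,\qquad\bar\theta-\theta^{(1)}(U)=v-u,$$
where the $\xi_i\in[-1,1]$ are martingale differences.

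Set $\alpha=c_1n/64$, $\zeta=\|Xu\|_2$ and $\bar\zeta=\beta\sqrt{\omega c_1n}$. The hypotheses and (5) give
$$\alpha\ge50e\tau,\qquad\mathbb E\zeta^2\le\bar\zeta^2,\qquad\lambda\ge\bar\zeta\sqrt\tau.\tag{9}$$

*The good event.* Let $X_j$ be a column of $X$. Each episode contributes at most $h_0B^2$ to $\|X_j\|_2^2$, with mean at most $\omega_1c_1$. By (F1), with probability at least $1-\delta$, every column satisfies
$$\|X_j\|_2^2\le2\omega_1c_1n+h_0B^2\iota\le3\omega_1c_1n=:V.$$

For real $x$, the variable $\exp(xX_j^\top\xi-x^2\|X_j\|_2^2/2)$ has expectation at most one. Take $x=\pm\sqrt{2\iota/V}$ and a union bound over columns. Outside a further event of probability $\delta$,
$$\|X^\top\xi\|_\infty\le\sqrt{2V\iota}\le\lambda/2.$$
Let $\mathcal G$ be the event on which these bounds and Lemma 4 hold. On $\mathcal G$,
$$\alpha\|v\|_2^2\le\|Xv\|_2^2+\tau\|v\|_1^2.\tag{10}$$

*Basic inequality.* As in Bickel et al. (2009), compare the objective in (5) at $\hat d$ and at $d$. On $\mathcal G$ this gives
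$$\|X(v-u)\|_2^2\le\zeta^2+\lambda\|v\|_1+2\lambda\big(\|v_{\mathcal J}\|_1-\|v_{\mathcal J^c}\|_1\big).$$
Hence
$$\|X(v-u)\|_2^2+\lambda\|v\|_1\le\zeta^2+4\lambda\sqrt e\|v\|_2.\tag{11}$$
In both cases below we also use $\|Xv\|_2^2\le2\|X(v-u)\|_2^2+2\zeta^2$.

*Case 1: $\zeta^2\le\lambda\sqrt e\|v\|_2$.* By (11), $\|v\|_1\le5\sqrt e\|v\|_2$ and $\|Xv\|_2^2\le12\lambda\sqrt e\|v\|_2$. Then (9) and (10) give $\|v\|_2\le24\lambda\sqrt e/\alpha$. By (3) and $e\tau\le c_1n$,
$$\|v\|_\Pi\le5\sqrt{\kappa_1c_1}\|v\|_2\lesssim\sqrt{\omega_1\kappa_1e\iota/n}+\beta\sqrt{\omega\kappa c_1}.$$

*Case 2: $\zeta^2>\lambda\sqrt e\|v\|_2$.* By (11), $\|Xv\|_2^2\le12\zeta^2$ and $\|v\|_1\le5\zeta^2/\lambda$. Then (9) and (10) give
$$\sqrt\alpha\|v\|_2\le4\zeta+5\zeta^2/\bar\zeta.$$
The right side has expectation at most $9\bar\zeta$. This case therefore contributes at most $9\bar\zeta\sqrt{\kappa c_1/\alpha}=72\beta\sqrt{\omega\kappa c_1}$ to $\mathbb E[\|v\|_\Pi\mathbf 1_{\mathcal G}]$.

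Adding the two cases and $\|u\|_\Pi\le\beta\sqrt{\kappa c_1}$ proves the lemma. ∎

### B.2 Proof of Theorem 2

Let $\mathcal G_0$ be the event that the source least-squares error is at most $\beta$ for every $U\in\mathcal U$. It depends only on the source data. By Lemma 2 and Assumption 3, $\mathbb P(\mathcal G_0^c)\le1/N+\delta$.

Put $m_0=6400HL_He\tau/c_1$, and consider an epoch whose predecessor has $m\ge m_0$ episodes. Then
$$n_t\ge\frac{mb_t}{2HL_H}\ge\frac{3200e\tau}{c_1}.$$

Condition on the source data, on all epochs before the predecessor, and on batches $1,\dots,t-1$ of the predecessor. This fixes $U_t$, $\tilde\theta_t$ and the policy that generated batch $t$. The episodes of batch $t$ remain independent draws from that policy.

On $\mathcal G_0$, Lemma 3 therefore applies conditionally and gives an event $\mathcal G_t$. The probability that one of $\mathcal G_0,\dots,\mathcal G_H$ fails is at most $1/N+\delta+3H\delta\le5/N$. Lemmas 1 and 3, together with (4), give
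$$\begin{aligned}\mathbb E[J^*-J(\hat\pi)]&\lesssim\sum_tb_t^{3/2}\Big(\sqrt{\frac{\omega_1\kappa_1e\iota HL_H}{mb_t}}+\beta\sqrt{\omega\kappa c_1}\Big)+\frac HN\\&\lesssim\iota^2\sqrt{\frac{\omega_1\kappa_1eH^3}m}+\beta\sqrt{\omega\kappa c_1H^3}+\frac HN.\end{aligned}$$

The epoch has at most $2m$ episodes, and all epochs together have $N$. Summing and substituting $\beta$ gives the first two terms of the theorem, plus $\mathcal O(H)$. The remaining epochs contain at most $4m_0$ episodes and cost at most $4Hm_0\lesssim\iota^4\rho eH^2$. ∎

### B.3 The constants in (1)

Let $K_\psi=\sum_{s'}\psi(s')\psi(s')^\top$, which CCY take to be invertible. Their constants satisfy
$$\|\phi\|_2\le C_\phi,\quad\|\phi\|_\infty\le C'_\phi,\quad\|K_\psi^{-1}\psi\|_2\le C'_\psi,\quad\|\phi\psi^\top K_\psi^{-1}\|_{\max}\le C_{\phi\psi},$$
and $\|\sum_{s'}\psi(s')U(s')\|_2\le C_\psi\|U\|_\infty$ for all $U$.

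Taking traces in $\Lambda^{(0)}\succeq c_0N_0I$ gives $C_\phi^2\ge c_0p/H$. By duality, $\sum_{s'}|\psi(s')^\top g|\le C_\psi\|g\|_2$ for every $g\in\mathbb R^q$. Taking $g$ standard Gaussian,
$$q=\sum_{s'}\psi^\top K_\psi^{-1}\psi\le C'_\psi\sum_{s'}\|\psi\|_2=C'_\psi\sqrt{\pi/2}\;\mathbb E\sum_{s'}|\psi^\top g|\le C'_\psi C_\psi\sqrt{\pi q/2}.$$
Thus $C_\psi C'_\psi\ge\sqrt{2q/\pi}$. The first term of (1) is at least
$$C_\phi^2C_\psi C'_\psi\sqrt{rH^5}\,N/\sqrt{N_0}\gtrsim c_0\,p\sqrt{rqH^3}\,N/\sqrt{N_0}.$$

## C Minimax Lower Bound

We prove Theorem 3 by combining a slowly moving two-state chain, as in Jaksch et al. (2010), with an Assouad-type argument.

### C.1 Construction

Let $m$ be either $e$ or $\lfloor(p-2)/2\rfloor$, so that $m\ge e$. Put $K=\lfloor(p-2)/m\rfloor\ge2$. Then $mK\ge\frac23(p-2)\ge p/2$.

Choose $m$ disjoint groups of $K$ coordinates in $\mathbb R^{p-2}$. The action set is $[K]^m$. For an action $a$, let $\mathbf 1_a$ be the indicator of the $m$ coordinates it selects, one from each group.

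The states are $\mathsf{on}$, $\mathsf{off}$ and a set $\mathcal X$ of start states. To define $\mathcal X$, take a Sylvester–Hadamard matrix of order between $p-1$ and $2p$. Keep $p-2$ nonconstant columns and multiply each by a sign to be chosen below. Each row is a start state, labelled by its vector $x\in\{\pm1\}^{p-2}$. A uniform row has mean zero and second moment $I$.

An episode starts at $\mathsf{off}$ with probability $1/2$, and otherwise uniformly in $\mathcal X$. The reward is one at $\mathsf{on}$ and zero elsewhere.

Let $\gamma\in\{0,1\}$, $h_0=\lceil H/k\rceil$ and $a_0=\sqrt{k/(mH)}\le1$. Define $\phi=(h_0^{-1/2},\,h_0^{-1/2}f,\,\chi)$ and $\psi$ by the following table.

| state | $f$ | $\chi$ | $\psi$ |
|---|---|---|---|
| $x\in\mathcal X$ | $1/2$ | $\gamma x$ | $(0,0)$ |
| $\mathsf{on}$ | $1-1/H$ | $a_0\mathbf 1_a$ | $(0,1)$ |
| $\mathsf{off}$ | $0$ | $0$ | $(1,-1)$ |

For $\vartheta\in\mathbb R^{p-2}$, let $M_\vartheta$ have columns $(\sqrt{h_0},0,0)$ and $(0,\sqrt{h_0},\vartheta)$. The next state is then $\mathsf{on}$ with probability $f+\chi^\top\vartheta$, and $\mathsf{off}$ otherwise.

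Call $\vartheta$ *admissible* if this probability lies in $[1/4,3/4]$ at every start state, and in $[1-1/H,\,1-1/(2H)]$ at $\mathsf{on}$ for every action. The zero vector is admissible. Since $(1-1/H)^{H-1}\ge1/3$, every admissible model satisfies, under every policy,
$$\mathbb P(s_h=\mathsf{on})\ge1/24\quad(2\le h\le H),\qquad V_t^*(\mathsf{on})\ge t/3\quad(t\le H).\tag{12}$$

We use two families, indexed by those $z\in[K]^m$ for which $\varepsilon\mathbf 1_z$ is admissible.

- *Sparse family:* $m=e$, $M^{(0)}=M_0$ and $M^{(1)}=M_{\varepsilon\mathbf 1_z}$. Put $T=N$.
- *Dense family:* $m=\lfloor(p-2)/2\rfloor\ge p/4$ and $M^{(0)}=M^{(1)}=M_{\varepsilon\mathbf 1_z}$. Put $T=N_0+N$.

In each family, $T$ counts the episodes whose kernel depends on $z$. With $\ell=\log(8p)$, set
$$\varepsilon^2=\frac1{30000}\min\Big\{\frac1{T(\gamma+kH/p)},\ \frac1{kmH\ell}\Big\}.\tag{13}$$

In the sparse family, take $L=0$. The difference $D$ has $e$ nonzero entries. In the dense family, take $L=M_{\varepsilon\mathbf 1_z}-M_0$, which has rank one and is incoherent with $\mu_0=4$. In both families, the source sparse component is $M_0$.

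The vectors $K_\psi^{-1}\psi$ are $(0,0)$, $(1,1)$ and $(1,0)$, and one may take $C_\psi=\sqrt5$. This verifies the structural claims of Theorem 3.

### C.2 Design conditions

Let $\gamma=1$ and let $\vartheta$ be admissible. The start states contribute at most $I$ to $\Sigma_h^\pi$. We have $\|\phi\|_2^2\le2/h_0$ at $\mathsf{off}$ and $\|\phi\|_2^2\le2/h_0+k/H$ at $\mathsf{on}$. The state $\mathsf{on}$ does not occur at stage one. Hence
$$\Sigma_h^\pi\preceq\big(1+2h/h_0+(h-1)k/H\big)I.$$
This gives $\Sigma_{h_0}^\pi\preceq4I$ and $\Sigma_H^\pi\preceq4kI$.

For the lower eigenvalue, let $v=(v_1,v_2,u)$ and $Q=v^\top\Sigma_{h_0}^\pi v$. Episodes starting at $\mathsf{off}$ give $v_1^2\le2Q$. Start states give
$$(v_1+v_2/2)^2/h_0+\|u\|_2^2\le2Q.$$
If $h_0=1$, these two bounds imply $v_2^2\le32Q$.

If $h_0\ge2$, then (12) gives at least $h_0/48$ expected visits to $\mathsf{on}$ in the first $h_0$ stages. Some action therefore satisfies
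$$\big|v_1+(1-1/H)v_2+\sqrt{h_0}\,a_0\mathbf 1_a^\top u\big|\le\sqrt{48Q}.$$
In this case $kh_0/H\le2$, so the third summand has absolute value at most $2\sqrt Q$. Hence $|v_2|\le\frac43(\sqrt{48}+\sqrt2+2)\sqrt Q\le14\sqrt Q$.

In both cases $\|v\|_2^2\le200Q$. Thus both families lie in $\mathfrak C(k)$ when $\gamma=1$.

### C.3 Proof of Theorem 3

*Many parameters are admissible.* Call $z$ typical if $\max_{x\in\mathcal X}|x^\top\mathbf 1_z|\le\sqrt{2m\ell}$. If the column signs are independent and uniform, Hoeffding's inequality shows that a fixed $z$ is atypical with probability at most $4p\exp(-\ell)=1/2$. Fix signs for which at least half of all $z$ are typical.

For a group $g$, a *line* consists of the $K$ vectors $z$ that agree outside coordinate $g$. At least half of the lines contain a typical point. On such a line, let $\vartheta_j=\varepsilon\mathbf 1_z$ be the parameter with $z_g=j$. Let $\vartheta_0$ be the parameter obtained by setting group $g$ to zero. By (13), for $0\le j\le K$,
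$$|x^\top\vartheta_j|\le\varepsilon(\sqrt{2m\ell}+2)\le\tfrac14,\qquad0\le a_0\mathbf 1_a^\top\vartheta_j\le\varepsilon a_0m\le\tfrac1{2H}.$$
So all of $\vartheta_0,\dots,\vartheta_K$ are admissible.

*Information.* Fix such a line, and let $\mathbb P_j$ be the law of the whole interaction under $\vartheta_j$. We use the Bernoulli bound $\mathrm{kl}(y,y')\le(y-y')^2/(y'(1-y'))$.

A transition from a start state contributes at most $\frac{16}3\gamma\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. A transition from $\mathsf{on}$ contributes only if $a_g=j$, and then at most $\frac{8H}3\varepsilon^2a_0^2=\frac{8k\varepsilon^2}{3m}$. Transitions from $\mathsf{off}$ contribute nothing. The chain rule, $mK\ge p/2$ and (13) give
$$\frac1K\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16}3T\varepsilon^2\Big(\gamma+\frac{kH}p\Big)\le\frac1{5000}.$$

*Mistakes.* Let $H'=\lfloor H/2\rfloor-1\ge H/5$. Let $A$ count the target visits to $\mathsf{on}$ at stages $2,\dots,\lfloor H/2\rfloor$. Let $A_{g,j}$ count those visits at which $a_g\ne j$.

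We have $0\le A_{g,j}\le NH'$ and $\sum_jA_{g,j}=(K-1)A$. By (12), $\mathbb E_0A\ge NH'/24$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_{j=1}^K\mathbb E_jA_{g,j}\ge\frac{NH'}{48}-\frac{NH'}{100}\ge\frac{NH}{500}.\tag{14}$$

*Regret.* The regret is the expected sum of the nonnegative gaps $V_t^*(s_h)-Q_t^*(s_h,a_h)$, where $t=H-h+1$. Since $V^*_{t-1}(\mathsf{off})=0$, the gap at $\mathsf{on}$ equals
$$\varepsilon a_0\,V_{t-1}^*(\mathsf{on})\,|\{g:a_g\ne z_g\}|.$$
For $h\le H/2$, (12) gives $V_{t-1}^*(\mathsf{on})\ge H/6$. The regret under an admissible $z$ is therefore at least $(\varepsilon a_0H/6)\sum_g\mathbb E_zA_{g,z_g}$.

Average over all $z$, assigning zero to inadmissible ones. For each $g$, apply (14) on half of the lines. Some admissible $z$ then has
$$\mathrm{Regret}(N)\ge\frac{\varepsilon N\sqrt{kmH^3}}{6000}\gtrsim N\min\Big\{\sqrt{\frac{kmH^3}{T(\gamma+kH/p)}},\ \frac H{\sqrt\ell}\Big\}.$$

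For (a), take $\gamma=1$, use $kH/p\le1$, and choose whichever family gives the larger bound. For (b), take $\gamma=0$ in the sparse family, whose source kernel does not depend on $z$. ∎

### C.4 Proof of Corollary 1

The lower bound is Theorem 3(a). For the upper bound, note that $\rho=200h_0$ and that the regret never exceeds $NH$.

If $N_0\le N$, apply Theorem 1. Its burn-in is absorbed because $\min\{NH,h_0pH\}\le\sqrt{pH^3N}$, and $\sqrt{kpH^3N}\le\sqrt2\,\mathcal R_k$.

If $N_0>N$, run D-TQL with $c_0=c_1/128$. When $N_0<128p\tau(N_0)/c_1$, we have $N_0=\tilde{\mathcal O}(pH)$, so $NH=\tilde{\mathcal O}(\mathcal R_k)$ and the trivial bound suffices. Otherwise Lemma 4, applied to the source task, verifies Assumption 3, and Theorem 2 applies. Its burn-in is absorbed because $N\ge eh_0^3$ implies
$$h_0eH^2\le\sqrt{eH^4N/h_0}\le\sqrt{keH^3N}.\qquad∎$$
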